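# How Tight are Multicommodity Flow Bounds for Partitioning Vertex Symmetric Graphs?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sensen introduced three multicommodity flow bounds for the Graph Partitioning problem and suggested that the strongest one, MVarMC, should be useful for cutting vertex symmetric graphs into more than two parts. We determine how good the three bounds are on these graphs. Let a connected vertex symmetric graph with $n$ vertices and degree $\Delta$ be divided into $p$ parts of size at most $M=\lceil n/p\rceil$. Then MVarMC is within a factor $O(\Delta+\log M)$ of the optimum, and the other two bounds are within $O(p\Delta+\log M)$. No imbalance is allowed. Furthermore, the isoperimetric bound is within $O(\Delta)$, and one ordering of the vertices achieves this for all $p$ at once. In particular, for bounded degree, bisection width and cutwidth are of order $n$ times the Cheeger constant. Finally, examples show that all three factors are optimal up to constants for every $p\ge2$, every $\Delta\ge3$ and every order of magnitude of $M\ge4\Delta$.

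## 1 Introduction

In the Graph Partitioning problem the vertices of a graph have to be distributed among $p$ parts of size at most $M$, cutting as few edges as possible. Lower bounds are commonly proved by routing a multicommodity flow and counting the flow that any feasible partition must cut. Sensen [16] developed this method into three linear programs of increasing strength, called 1-1-MC, VarMC and MVarMC. His paper ends with the suggestion that for $p>2$ the last one should pay off even on vertex symmetric graphs.

In this paper we find out how much it pays off and how much room is left. We also consider the isoperimetric bound Iso, which charges every part the least expansion of a set of at most $M$ vertices. For connected vertex symmetric graphs of degree at most $\Delta$, with unit vertex weights and $M=\lceil n/p\rceil$, the worst ratio between the optimum and each bound is as follows.

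| Bound | Worst ratio |
|---|---|
| 1-1-MC and VarMC | $\Theta(p\Delta+\log M)$ |
| MVarMC | $\Theta(\Delta+\log M)$ |
| Iso | $\Theta(\Delta)$ |

The upper estimates hold whenever $n/p\le M\le 3n/4$. If the graph is also edge symmetric, $\Delta$ can be replaced by 1 in them. The matching examples need $\Delta\ge3$ and $M\ge4\Delta$, and they prescribe $M$ up to a constant factor. The estimate for MVarMC comes with a randomized polynomial time algorithm. Without symmetry all these ratios can be $\Omega(n)$, already for $p=2$ and degree four.

The difficulty is that the size limit has to be met exactly. Leighton and Rao [12] proved that the uniform flow bound is within $O(\log n)$ of the sparsest cut. Even, Naor, Rao and Schieber [8] round a spreading metric, which is essentially the dual of MVarMC, with a loss of $O(\log n)$, but their parts may have size $2n/p$. Feldmann and Foschini [10] obtain the same approximation factor with parts of size $(1+\varepsilon)\lceil n/p\rceil$. For exact sizes, Räcke [15] gave an $O(\log n)$ approximation when $p=2$, by a method which does not compare the optimum with the bounds studied here. When $p$ is part of the input, no finite factor is achievable on general graphs unless P = NP [1], and no factor $n^c$ with $c<1/2$ on solid grid graphs [9].

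Flow bounds on symmetric graphs were studied by Shahrokhi and Székely [17], and the inequalities of Babai and Szegedy [3] and of Coulhon and Saloff-Coste [6] are closely related. These works bound cuts from below. Matching partitions are known for particular families, such as wrapped butterflies [5] and product networks [2]. For the whole class of vertex symmetric graphs we know of no earlier converse of this quality with exact sizes, even for $p=2$.

Several of our tools are borrowed. Cutting with random translates of one set is standard in invariant percolation [4], and we use it in the form of the rounding of Kleinberg and Tardos [11]. Inequality (5) is a version of region growing [12]. That vertex symmetric graphs with small separators or nearly linear growth look like rings is known from DeVos and Mohar [7] and Tessera and Tointon [18]. We give a short proof of the version we need. The main new step is Lemma 8: a set of small expansion can be shrunk so that the bound on its boundary is halved, unless the graph can be cut cheaply into a sequence of slabs.

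Section two contains the definitions and section three treats MVarMC. In section four we construct the ordering which serves all $p$. Section five treats the two weaker bounds and gives the examples. Four proofs are placed in the appendix.

## 2 Definitions

### 2.1 Graph Partitioning and Symmetry

Throughout, $G=(V,E)$ is a connected graph with $n\ge2$ vertices, unit vertex weights and positive integer edge weights $f$. We write $\partial(S)$ for the weight of the edges leaving $S$.

**Definition 1**
*Let $p$ and $M$ be integers with $n/p\le M\le3n/4$. Then $CutSize$ is the least weight of the edges cut by a partition of $V$ into $p$ sets of at most $M$ vertices each. Furthermore,*
$$\varphi(k):=\min_{1\le|S|\le k}\frac{\partial(S)}{|S|},\qquad h:=\varphi(\lfloor n/2\rfloor),\qquad \mathrm{Iso}:=\frac n2\,\varphi(M).$$

Here $h$ is the Cheeger constant. Summing over the parts gives $CutSize\ge\mathrm{Iso}$. The assumption on $M$ is in force in the whole paper, and it holds for $M=\lceil n/p\rceil$, $p\ge2$.

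**Definition 2**
*$G$ is* vertex symmetric *if the group $\Gamma$ of its weight preserving automorphisms is transitive on $V$. In this case let $\Delta$ be the weighted degree. Every orbit of $\Gamma$ on $E$ has the same total weight at all vertices. Let $\mu$ be the least of these weights and $\kappa:=\Delta/\mu$.*

We have $1\le\kappa\le\Delta$, and $\kappa=1$ if there is only one orbit of edges. From now on $G$ is vertex symmetric unless stated otherwise, and $o$ is a fixed vertex. For $\Gamma$-invariant lengths $\ell:E\to\mathbb R_{\ge0}$ with $\lambda:=\sum_{e\ni o}f(e)\ell(e)$ we have
$$\sum_{e\in E}f(e)\ell(e)=\frac{n\lambda}2,\qquad \max_e\ell(e)\le\frac\lambda\mu.\tag{1}$$

### 2.2 Multicommodity Flows

We recall the bounds of [16] for unit vertex weights. Let $R:=n-M\lfloor n/M\rfloor$.

**Definition 3**
*Consider demands $s(v,w)\ge0$, $v\ne w$, which can be routed simultaneously within the capacities $f$. Put $\bar s_v:=\max_ws(v,w)$. Then $\mathrm{MVarMC}$ is the maximum of*
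$$\sum_{v}\Big(\sum_{w\ne v}s(v,w)-(M-1)\bar s_v\Big)+R(M-R)\min_v\bar s_v .$$
*$\mathrm{VarMC}$ is the maximum when $s(v,w)$ depends only on $v$. The 1-1-MC bound $\mathrm{MC}_{11}$ is the maximum when $s$ is constant.*

By [16], $\mathrm{MC}_{11}\le\mathrm{VarMC}\le\mathrm{MVarMC}\le CutSize$. For $x\ge1$ let
$$\sigma(x):=\min\Big\{\sum_ef(e)\ell(e)\ :\ \ell\ge0,\ \ \sum_{w\in V}\big(1-\mathrm{dist}_\ell(v,w)\big)_+\le x\ \text{ for all }v\Big\},$$
where $\mathrm{dist}_\ell$ is the shortest path distance and $y_+=\max(y,0)$.

**Lemma 1**
*In every connected graph $\sigma(M)\le\mathrm{MVarMC}$, and $\mathrm{MVarMC}\le\sigma(3M/4)$ if $M\ge2$. In a vertex symmetric graph $\sigma(x)$ is attained by invariant lengths, and $\mathrm{VarMC}=\mathrm{MC}_{11}$.*

## 3 Partitions with Exact Sizes

### 3.1 General Idea

We obtain the exact sizes by ordering the vertices and cutting the ordering into arcs. For a bijection $\pi:V\to\{1,\dots,n\}$ put
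$$\Lambda_\pi(M):=\sum_{\{u,v\}\in E}f(\{u,v\})\min\Big(1,\frac{|\pi(u)-\pi(v)|}M\Big).$$

**Lemma 2**
*$CutSize\le\Lambda_\pi(M)$ for every $\pi$.*

**Proof:**
Place $v$ at position $\pi(v)$ of a cycle with $pM\ge n$ positions. Cut the cycle into $p$ arcs of $M$ positions with a uniformly random offset. Positions at distance $t$ are separated with probability at most $\min(1,t/M)$. ■

The orderings will come from nested partitions, each made from the translates of one set. For $\emptyset\ne S\subseteq V$ and uniformly random $\gamma\in\Gamma$, every vertex lies in $\gamma S$ with probability $|S|/n$. Hence
$$d_S(u,v):=\Pr[v\notin\gamma S\mid u\in\gamma S]=\frac n{2|S|}\Pr[\gamma S\text{ separates }u\text{ and }v]$$
is an invariant pseudometric with values in $[0,1]$. The first expression gives the first identity below. The second expression and (1) give the other:
$$\sum_{w}\big(1-d_S(o,w)\big)=|S|,\qquad\sum_{e\ni o}f(e)\,d_S(e)=\frac{\partial(S)}{|S|}.\tag{2}$$

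**Lemma 3**
*Let $S\neq\emptyset$ and $\partial(S)\le\varepsilon|S|$. Every $X\subseteq V$ can be split into sets of at most $|S|$ vertices such that the cut edges inside $X$ have weight at most $\varepsilon|X|$.*

**Proof:**
Draw independent translates $\gamma_1S,\gamma_2S,\dots$ and assign each vertex to the first one containing it. Two vertices $u,v$ are separated if the first translate meeting $\{u,v\}$ contains only one of them. This has probability at most $2d_S(u,v)$. By (2) the expected cut weight inside $X$ is at most $\varepsilon|X|$. ■

Symmetry also forces balls to grow at least linearly. We write $B_d(r):=\{w:d(o,w)\le r\}$.

**Lemma 4**
*Let $d$ be an invariant pseudometric with $d(e)\le\delta$ for all edges $e$, and let $\sum_w(1-d(o,w))_+\le x\le3n/4$. Then for $0\le r\le1/2$*
$$|B_d(r)|\le8(2r+\delta)\,x.$$

**Proof:**
We have $|B_d(1/2)|\le2x$, which settles the case $r+\delta>1/4$. So let $r+\delta\le1/4$.

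Since $x\le3n/4$, some vertex $w$ has $d(o,w)\ge1/4$. In particular $\delta>0$. Put $\eta:=2r+\delta$. For $0\le i\le1/(4\eta)$ let $v_i$ be the first vertex on a fixed path from $o$ to $w$ with $d(o,v_i)\ge i\eta$. Then $d(o,v_i)<i\eta+\delta$, so the $v_i$ have mutual distances greater than $2r$.

The balls of radius $r$ around them are disjoint, have $|B_d(r)|$ vertices each, and lie in $B_d(1/2)$. There are at least $1/(4\eta)$ of them. ■

### 3.2 The MVarMC Bound

**Theorem 1**
*For every connected vertex symmetric graph and $n/p\le M\le3n/4$,*
$$CutSize\le64\,(\kappa+2+2\ln M)\,\sigma(M)\le64\,(\kappa+2+2\ln M)\,\mathrm{MVarMC}.$$

**Proof:**
We first bound $CutSize$ by the average of $\varphi$. Let $2^J\le M<2^{J+1}$ and start with the single cell $V$. For $j=J,\dots,0$ split all current cells by Lemma 3 into cells of at most $2^j$ vertices. Step $j$ cuts weight at most $n\varphi(2^j)$.

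Choose $\pi$ such that all cells are intervals. An edge cut in step $j$ enters $\Lambda_\pi(M)$ with a factor of at most $2^{j+1}/M$. Since $\varphi$ is non-increasing, Lemma 2 gives
$$CutSize\le\frac nM\sum_{j=0}^J2^{j+1}\varphi(2^j)\le\frac{4n}M\sum_{k=1}^M\varphi(k).\tag{3}$$

Now take invariant lengths $\ell$ attaining $\sigma(M)=n\lambda/2$. Number the vertices $v_1=o,v_2,\dots,v_n$ by their distances $0=r_1\le r_2\le\dots\le r_n$ from $o$, and put $A_k:=\{v_1,\dots,v_k\}$. For $k\le M$ we have
$$\frac kM\le16\,r_{k+1}+\frac{8\lambda}\mu.\tag{4}$$
This is trivial if $r_{k+1}>1/2$, and follows from Lemma 4 and (1) otherwise. Moreover,
$$\sum_{k=1}^M(r_{k+1}-r_k)\varphi(k)\le\sum_{k=1}^M(r_{k+1}-r_k)\frac{\partial(A_k)}k\le\sum_{i=1}^M\frac\lambda i\le\lambda(1+\ln M).\tag{5}$$
Indeed, an edge $e=\{v_i,v_j\}$ with $i<j$ contributes at most $f(e)\ell(e)/i$ to the second sum, and nothing if $i>M$.

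Put $a_k:=\varphi(k)-\varphi(k+1)$ for $k<M$ and $a_M:=\varphi(M)$. These numbers are non-negative and sum to $\varphi(1)=\Delta$. Multiplying (4) by $a_k$ and summing by parts, we get
$$\frac1M\sum_{k=1}^M\varphi(k)\le16\sum_{k=1}^M(r_{k+1}-r_k)\varphi(k)+\frac{8\lambda\Delta}\mu\le8\lambda(\kappa+2+2\ln M).$$
Together with (3) and Lemma 1 this proves the Theorem. ■

A partition whose expected cut satisfies this bound can be found in expected polynomial time without knowing $\Gamma$. The optimal $\ell$ of least Euclidean norm is unique, hence invariant, and convex quadratic programming finds it. In the proof, replace $\varphi(k)$ by the least expansion among $\{o\}$ and the balls around $o$ with at most $k$ vertices. Inequality (5) remains true, because $A_k$ is a ball whenever $r_{k+1}>r_k$. Finally, a random translate of a ball is the ball around a random vertex.

## 4 One Ordering for all Sizes

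The average in (3) can exceed $\varphi(M)$ by a factor of order $\log M$, as it does on a cycle. We now show that, apart from the factor $\kappa$, only graphs resembling a cycle cause such a loss, and that they can be handled separately.

### 4.1 Shrinking a Set

Intersecting translates of $S$ gives a smaller set with a larger expansion.

**Lemma 5**
*Let $1\le|S|\le3n/4$ and $\partial(S)\le\varepsilon|S|$. Let $L\ge1$ and $q\ge2$ be integers with $q\varepsilon\le\mu$. Then there is a set $T\ne\emptyset$ with*
$$\partial(T)\le4Lq\varepsilon\,|T|,\qquad|T|\le2\,|B_{d_S}(1/q)|+160e^{-L}\,\frac{|S|}q.$$

A first consequence bounds the boundary of a large set in terms of the expansion of small sets.

**Lemma 6**
*If $1\le k\le|S|\le3n/4$, then $k\cdot\min(\varphi(k),\mu)\le444\,\partial(S)$.*

**Proof:**
Let $\varepsilon:=\partial(S)/|S|$ and $q:=\lceil110|S|/k\rceil\le111|S|/k$. If $q\varepsilon>\mu$, then $k\mu\le111\,\partial(S)$.

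Otherwise (1), (2) and Lemma 4 give $|B_{d_S}(1/q)|\le24|S|/q$. Lemma 5 with $L=1$ yields a set $T$ with $|T|\le110|S|/q\le k$. So $\varphi(k)\le4q\varepsilon\le444\,\partial(S)/k$. ■

### 4.2 Graphs of Linear Growth

Lemma 5 gives more if balls grow faster than linearly. The next Lemma covers the remaining case.

**Lemma 7**
*There is an absolute integer $k_0$ with the following property. Let $H$ be a connected unweighted vertex symmetric graph whose balls of radius $r$ have $\beta(r)$ vertices. If $\beta(k_0)\le1000\,k_0\,\beta(1)$, then for every $a$ at most $5\beta(k_0)$ vertices have distance exactly $a$ from $o$.*

Put $K:=88k_0$. Combining the two cases we obtain the central alternative.

**Lemma 8**
*Let $S\ne\emptyset$, $\partial(S)\le\varepsilon|S|$ and $K\varepsilon\le\mu$. Then at least one of the following holds.*

*(a) There is a set $T\ne\emptyset$ with $\partial(T)\le K\varepsilon|T|$ and $|T|\le|S|/(2K)$.*

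*(b) $V$ has a partition into slabs $X_0,X_1,\dots$ of at most $40|S|$ vertices each, possibly empty, such that the indices of the slabs at the two ends of an edge differ by at most two. The cut edges have total weight at most $K\varepsilon n$, and $\partial(X_0\cup\dots\cup X_i)\le K\varepsilon|S|$ for all $i$.*

### 4.3 The Ordering

**Theorem 2**
*There is an absolute constant $C$ such that every connected vertex symmetric graph has an ordering $\pi$ with the following properties.*

1. *$\Lambda_\pi(M)\le C\kappa n\varphi(M)$ for all $1\le M\le3n/4$. Hence $\mathrm{Iso}\le CutSize\le2C\kappa\cdot\mathrm{Iso}$ whenever $n/p\le M\le3n/4$.*
2. *Every initial segment $A$ of $\pi$ has $\partial(A)\le C\kappa nh$.*

**Proof:**
For $j\ge1$ put $\varepsilon_j:=\mu K^{-j}$. Let $S_j$ be a smallest non-empty set with $\partial(S_j)\le\varepsilon_j|S_j|$, and put $m_j:=|S_j|$ and $b_j:=\varepsilon_jm_j$. The $m_j$ are non-decreasing.

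Let $J$ be the first index for which $(S_J,\varepsilon_J)$ satisfies (b) of Lemma 8. It exists, since $S_j=V$ for large $j$, and then a single slab suffices. For $2\le j<J$ alternative (a) gives $m_{j-1}\le m_j/(2K)$, that is $b_{j-1}\le b_j/2$. Also $b_{J-1}\le Kb_J$ if $J\ge2$. Therefore
$$b_1+\dots+b_j\le(2K+1)\,b_j\qquad(j\le J).\tag{6}$$

For $1\le M\le3n/4$ we claim that
$$\varepsilon_j<\varphi(M)\ \text{ if }m_j>M,\qquad b_j\le888\,M\varphi(M)\ \text{ if }m_j\le M.\tag{7}$$
The first part follows from the definition of $m_j$. The second is trivial if $\varepsilon_j\le\varphi(M)$. Otherwise a set $S$ attaining $\varphi(M)$ has $|S|\ge m_j$. Since $\varepsilon_j<\mu\le\Delta$, we have $m_j\ge2$ and $\min(\varphi(m_j-1),\mu)\ge\varepsilon_j$. Lemma 6 gives
$$b_j/2\le(m_j-1)\varepsilon_j\le444\,\partial(S)\le444\,M\varphi(M).$$

Now we construct $\pi$. The slabs are the cells of level $J$. For $j=J,\dots,2$ split each cell $X$ of level $j$ into cells of level $j-1$, using Lemma 3 with $S_{j-1}$. This cuts weight at most $K\varepsilon_j|X|$. Finally split each cell $X$ of level 1 into single vertices, which cuts at most $\Delta|X|=\kappa K\varepsilon_1|X|$.

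So for all $j$, a cell $X$ of level $j$ has at most $40m_j$ vertices, and splitting it costs at most $\kappa K\varepsilon_j|X|$. Let $\pi$ list the slabs in their order and keep every cell as an interval.

An edge between slabs spans at most $120m_J$ positions. An edge cut in the splitting of a cell of level $j$ spans at most $40m_j$. Hence
$$\Lambda_\pi(M)\le160\,\kappa Kn\sum_{j=1}^J\varepsilon_j\min\Big(1,\frac{m_j}M\Big).$$
The terms with $m_j>M$ form a geometric series, and by (7) they sum to at most $2\varphi(M)$. By (6) and (7) the others sum to at most $888(2K+1)\varphi(M)$. With Lemma 2 this proves the first property.

For the second, consider the gap between two consecutive positions. The edges between slabs which pass over it have weight at most $2Kb_J$. Every other edge over it was cut in the splitting of a cell containing both positions, and there is at most one such cell per level. By (6) the total weight is at most
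$$2Kb_J+40\kappa K(b_1+\dots+b_J)=O(\kappa b_J).$$
Both cases of (7), with $M=\lfloor n/2\rfloor$, give $b_J\le444\,nh$. ■

The constant $C$ is very large and we have not tried to reduce it. The second property shows that in every connected vertex symmetric graph
$$\lfloor n/2\rfloor\,h\ \le\ \text{bisection width}\ \le\ \text{cutwidth}\ \le\ C\kappa nh.$$
So for bounded degree, or under edge symmetry, the Cheeger constant determines both widths up to a constant factor.

## 5 Limits of the Bounds

### 5.1 The 1-1-MC and VarMC Bounds

**Theorem 3**
*For every connected vertex symmetric graph and $n/p\le M\le3n/4$,*
$$CutSize=O\Big(\kappa\,\frac nM+\ln M\Big)\cdot\mathrm{MC}_{11}=O(p\kappa+\ln M)\cdot\mathrm{MC}_{11},$$
*with absolute constants.*

**Proof:**
Let $c^*$ be the least congestion of unit demands between all ordered pairs. Then $\mathrm{MC}_{11}\ge n(n-M)/c^*\ge n^2/(4c^*)$. By the duality for concurrent flows there are lengths $\ell$ with
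$$\sum_ef(e)\ell(e)\le\mathrm{MC}_{11},\qquad\sum_{v,w}\mathrm{dist}_\ell(v,w)\ge n^2/4.$$
Distances are concave in $\ell$, so by averaging over $\Gamma$ we may take $\ell$ invariant.

Define $r_k$ and $A_k$ as in the proof of Theorem 1, and put $n':=\lfloor n/2\rfloor$. We have $r_n\ge1/4$. Any two balls of radius $r_{n'+1}$ intersect, so $r_{n'+1}\ge1/8$.

If $r_{M+1}\ge1/16$, then $16\ell$ is feasible for $\sigma(M)$. Thus $\sigma(M)\le16\,\mathrm{MC}_{11}$ and Theorem 1 applies.

Otherwise $M<n'$ and $r_{n'+1}-r_{M+1}>1/16$. Since $\sum_k(r_{k+1}-r_k)\partial(A_k)\le\sum_ef(e)\ell(e)$, some $k$ with $M<k\le n'$ has $\partial(A_k)\le16\,\mathrm{MC}_{11}$. By Lemma 6,
$$M\cdot\min(\varphi(M),\mu)=O(\mathrm{MC}_{11}).$$
Theorem 2 and the trivial estimate $CutSize\le n\Delta/2=\kappa n\mu/2$ give $CutSize=O(\kappa n\min(\varphi(M),\mu))$. The Theorem follows. ■

### 5.2 Rings of Cliques and Expanders

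**Theorem 4**
*There is an absolute $c>0$ such that the following holds for all integers $p\ge2$, $\Delta\ge3$ and $M_0\ge4\Delta$. Each of the inequalities*
$$\frac{CutSize}{\mathrm{Iso}}\ge c\Delta,\qquad\frac{CutSize}{\mathrm{MVarMC}}\ge c(\Delta+\ln M),\qquad\frac{CutSize}{\mathrm{VarMC}}\ge c(p\Delta+\ln M)$$
*is satisfied by some connected unweighted vertex symmetric graph of degree at most $\Delta$ with $M=\lceil n/p\rceil\in[M_0,9M_0]$.*

**Proof:**
We give one graph for the terms containing $\Delta$ and one for $\ln M$. For each inequality one of the two suffices.

*The ring.* Let $a:=\Delta-1$ if $\Delta\ge7$, and $a:=1$ otherwise. Let $\nu$ be the least integer with $\nu a\ge pM_0$ and $\nu\equiv\lfloor p/2\rfloor\pmod p$. Take the Cartesian product of a cycle of length $\nu$ and the clique $K_a$. Then $n=\nu a$ and $M_0\le M\le M_0+a$.

We claim that $CutSize\ge pa^2/48$. For $a=1$ the graph is a cycle, and at least $n/M\ge p/2$ edges are cut.

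Let $a\ge6$. Since $pM-n<p$, at least $p/2$ parts have size $M$ or $M-1$. Both sizes are within 1 of $n/p$, which has distance at least $a/3$ from the multiples of $a$. If such a part has $x_i$ vertices in the $i$-th clique, then
$$\sum_i\min(x_i,a-x_i)\ge a/3-1\ge a/6.$$
So its boundary is at least $\sum_ix_i(a-x_i)\ge a^2/12$. Every cut edge is counted at most twice, and the claim follows.

Let $j:=\lfloor3M/(4a)\rfloor\ge M/(2a)$. A set of $j$ consecutive cliques shows that $\mathrm{Iso}\le n/j\le2pa$. Now give length $1/j$ to the $n$ cycle edges and length 0 to the clique edges. Then $\sum_w(1-\mathrm{dist}(v,w))_+\le aj\le3M/4$, so $\mathrm{MVarMC}\le n/j\le2pa$ by Lemma 1.

Finally, $2a$ edges separate the ring into two arcs with at least $n/3$ vertices each. Unit demands therefore have congestion $c^*\ge2n^2/(9a)$, and $\mathrm{VarMC}=\mathrm{MC}_{11}\le n^2/c^*\le9a/2$. As $a\ge\Delta/6$, the three ratios are $\Omega(\Delta)$, $\Omega(\Delta)$ and $\Omega(p\Delta)$.

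*The expander.* For a prime $z\ge5$ take the cubic Cayley graph of $PSL_2(\mathbb F_z)$ with generators $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$. It has $z(z^2-1)/2$ vertices. By Selberg's theorem its Cheeger constant is at least an absolute $h_0>0$, see [13, 14]. By Bertrand's postulate we can choose $z$ with $pM_0\le n\le9pM_0$.

Every part $U$ has $|U|\le3n/4$ and hence $\partial(U)\ge h_0|U|/3$. So $CutSize\ge h_0n/6$. Give all edges length $1/j$ with $j:=\lfloor\log_3(3M/4)\rfloor$. Fewer than $3^j\le3M/4$ vertices have distance less than 1 from a given vertex. Lemma 1 gives $\mathrm{VarMC}\le\mathrm{MVarMC}\le3n/(2j)$, so both ratios are $\Omega(\ln M)$. ■

The same expander shows that Theorems 1 to 3 need symmetry. Join three copies in a row by two disjoint edges, and let $p=2$, $M=n/2$. If one side of a bisection has $x_i$ vertices in the $i$-th copy, then $\sum_i\min(x_i,n/3-x_i)\ge n/6$. So $CutSize\ge h_0n/6$. But $\mathrm{Iso}\le3/2$, and length 1 on the two joining edges shows $\mathrm{MVarMC}\le2$.

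## 6 Conclusion and further Work

On connected vertex symmetric graphs of bounded degree, Sensen's suggestion is correct in a precise sense. The step from 1-1-MC to VarMC gains nothing. The step to MVarMC reduces the worst loss from order $p+\log(n/p)$ to order $\log(n/p)$, with exact part sizes. The remaining logarithm is real, but it is not caused by the size constraint, since the isoperimetric bound is always correct up to a constant.

Two questions remain. Firstly, the constant in Theorem 2 is certainly far too large, and its best value is unknown even for edge symmetric graphs. Secondly, networks such as the butterfly without wraparound have several orbits of vertices. It would be useful to know how the three ratios depend on the number of orbits.

## Appendix

### Proof of Lemma 1

**Proof:**
For $x\ge1$ consider the linear program which maximizes $\sum_v\big(\sum_{w\ne v}s(v,w)-(x-1)\bar s_v\big)$ over routable demands. Dualizing the capacity constraints with multipliers $\ell\ge0$, its value is
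$$\min_{\ell\ge0}\Big[\sum_ef(e)\ell(e)+\sup_{s\ge0}\sum_v\Big(\sum_{w\ne v}s(v,w)\big(1-\mathrm{dist}_\ell(v,w)\big)-(x-1)\bar s_v\Big)\Big].$$
For given $\bar s_v$, the term of $v$ is at most $\bar s_v\big(\sum_{w\in V}(1-\mathrm{dist}_\ell(v,w))_+-x\big)$, and this value is attained when it is positive. So the supremum is 0 if $\ell$ is feasible for $\sigma(x)$, and infinite otherwise. The program therefore has value $\sigma(x)$.

Since
$$0\le R(M-R)\min_v\bar s_v\le\frac{M^2}{4n}\sum_v\bar s_v\le\frac M4\sum_v\bar s_v,$$
the objective of MVarMC lies between those for $x=M$ and $x=3M/4$.

Distances are concave in $\ell$, so the feasible set of $\sigma(x)$ is convex, and an optimal $\ell$ can be averaged over $\Gamma$. Likewise VarMC maximizes a concave invariant function over a convex invariant set. Averaging an optimal solution makes the demands constant. ■

### Proof of Lemma 5

**Proof:**
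Write $d=d_S$ and $t:=Lq+1$. Choose $\gamma_1,\dots,\gamma_t\in\Gamma$ and $v\in V$ uniformly and independently. Put $T:=\gamma_1S\cap\dots\cap\gamma_tS$ and condition on $v\in T$.

Given $T$, the vertex $v$ is uniform in $T$. Given $v$, a vertex $w$ lies in $T$ with probability $(1-d(v,w))^t\ge1-t\,d(v,w)$. So the mean of $\partial(T)/|T|$ equals the mean weight of the edges from $v$ to $V\setminus T$, which by (2) is at most $t\varepsilon\le2Lq\varepsilon$. The mean of $|T|$ is $\sum_w(1-d(o,w))^t$.

By (1) and (2), every edge has $d(e)\le\varepsilon/\mu\le1/q$. For all $r\ge0$,
$$\sum_{w\in B_d(r)}\big(1-d(o,w)\big)\le8(2r+1/q)\,|S|.$$
This follows from Lemma 4 if $r\le1/2$, and from (2) otherwise.

A vertex with $i/q<d(o,w)\le(i+1)/q$ has $(1-d(o,w))^t\le e^{-Li}(1-d(o,w))$. So the mean of $|T|$ is at most
$$|B_d(1/q)|+\frac{8|S|}q\sum_{i\ge1}(2i+3)e^{-Li}\le|B_d(1/q)|+80e^{-L}\frac{|S|}q,$$
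where we used $\sum_{i\ge0}(2i+5)e^{-i}<10$.

Each of $\partial(T)/|T|$ and $|T|$ exceeds twice its mean with probability less than $1/2$. So some $T$ satisfies both claims. ■

### Proof of Lemma 7

**Proof:**
Put $\rho_0:=1$ and $\rho_{i+1}:=5\rho_i+2$, so that $\rho_i<2\cdot5^i$. Choose $I$ with $6^I>1000\rho_{I+1}$ and put $k_0:=\rho_{I+1}$.

If $\beta(\rho_{i+1})\ge6\beta(\rho_i)$ held for all $i<I$, we would have $\beta(k_0)\ge6^I\beta(1)>1000k_0\beta(1)$. So some $r=\rho_i$ with $i<I$ has $\beta(5r+2)<6\beta(r)$.

Put $w:=2r+1$ and $t:=2w$. Balls of radius $r$ with centres at least $w$ apart are disjoint, and $t+r=5r+2$. Hence:

(∗) No ball of radius $t$ contains six vertices with mutual distances at least $w$.

Let $x_0x_1\dots$ and $y_0y_1\dots$ be shortest paths starting at $o$, both of length at least $a\ge2t$, with $\mathrm{dist}(x_t,y_t)\le t$. We show by induction that $\mathrm{dist}(x_j,y_j)\le t$ for $t\le j\le a-t$.

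Assume this for some $j<a-t$. The six vertices
$$x_{j-2w},\ x_{j-w},\ x_j,\ x_{j+w},\ x_{j+2w},\ y_j$$
lie within distance $t$ of $x_j$. Their distances from $o$ show that all pairs except $x_j,y_j$ are at least $w$ apart. By (∗), $\mathrm{dist}(x_j,y_j)\le w-1$. So $\mathrm{dist}(x_{j+1},y_{j+1})\le w+1\le t$.

Now go through all shortest paths from $o$ of length at least $2t$, longest first. Select a path if its vertex number $t$ has distance more than $t$ from vertex number $t$ of every path selected before. By (∗) at most five paths are selected.

Let $y$ have distance $a\ge2t$ from $o$, and let $y_0\dots y_a$ be a shortest path to it. Some selected path $x_0x_1\dots$ has length at least $a$ and satisfies $\mathrm{dist}(x_t,y_t)\le t$. By the induction, $y$ is within distance $2t$ of $x_{a-t}$.

So five balls of radius $2t$ cover the vertices at distance $a$ from $o$. For $a<2t$ one ball does. Finally $2t=8r+4\le\rho_{i+2}\le k_0$. ■

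### Proof of Lemma 8

**Proof:**
If $|S|>3n/4$, then (b) holds with the single slab $V$. So let $|S|\le3n/4$, and put $q:=2k_0$, so that $K=44q$. Let $\ell$ be the restriction of $d_S$ to $E$. By (1) and (2), $\ell(e)\le\varepsilon/\mu\le1/(2q)$ for all $e$.

Let $H$ be the graph on $V$ in which distinct $u,v$ are adjacent if $d_S(u,v)\le1/q$. It is vertex symmetric, and it is connected because it contains $G$. Its ball sizes satisfy
$$\beta(1)=|B_{d_S}(1/q)|,\qquad\beta(k_0)\le|B_{d_S}(1/2)|\le2|S|.$$

Suppose first that $\beta(k_0)>1000k_0\beta(1)$. Then $\beta(1)<0.004\,|S|/q$. Lemma 5 with $L=11$ gives a set $T$ with $\partial(T)\le K\varepsilon|T|$ and
$$|T|\le(0.008+160e^{-11})\frac{|S|}q<\frac{|S|}{88q}=\frac{|S|}{2K}.$$
This is (a).

Otherwise Lemma 7 shows that $D(v):=\mathrm{dist}_H(o,v)$ takes each value at most $10|S|$ times. To make its level sets cheap to separate, we smooth it:
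$$F(v):=\min_{u\in V}\big(D(u)+2q\,\mathrm{dist}_\ell(u,v)\big).$$

A path in $G$ of $\ell$-length $x$ splits greedily into at most $2qx+1$ subpaths of length at most $1/q$, since all but the last are longer than $1/(2q)$. The ends of each subpath are equal or adjacent in $H$. Hence $D(v)\le D(u)+2q\,\mathrm{dist}_\ell(u,v)+1$. It follows that
$$D-1\le F\le D,\qquad|F(u)-F(v)|\le2q\,\ell(e)\le1\quad\text{for }e=\{u,v\}\in E.$$
In particular the layers $Y_i:=\{v:i\le F(v)<i+1\}$, $i\ge0$, partition $V$ and have at most $20|S|$ vertices each.

Choose $\theta$ uniformly in $[i,i+1)$. An edge $e$ leaves $\{F\le\theta\}$ with probability at most $2q\,\ell(e)$, and only if it has an end in $Y_i$. By (2) there is therefore a $\theta_i\in[i,i+1)$ with
$$\partial(\{F\le\theta_i\})\le2q\varepsilon|Y_i|.$$
Each of these boundaries is at most $40q\varepsilon|S|\le K\varepsilon|S|$, and their sum is at most $2q\varepsilon n\le K\varepsilon n$.

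Put $\theta_{-1}:=-1$ and $X_i:=\{\theta_{i-1}<F\le\theta_i\}$. This slab meets at most two layers, so $|X_i|\le40|S|$. Since $\theta_{i+2}-\theta_i>1$, no edge joins $X_i$ to a slab $X_j$ with $j\ge i+3$. This is (b). ■
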